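# A Short Proof of Unconditional Asymptotic Normality for Subsampled Generalized Linear Models with a Vanishing Sampling Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Teng, Tian, Zhang and Fu stated an unconditional central limit theorem for subsampling estimators in generalized linear models (GLMs) with nonnatural links and unbounded covariates. We prove it with one characteristic function inequality and a contraction argument. We assume i.i.d. data, finite nonsingular information matrices, a locally dominated score derivative, sampling probabilities within constant factors of uniform, and a growing subsample that is a vanishing fraction of the data. A consistent root then exists, and it obeys their limit theorem if and only if a weighted score covariance concentrates at its mean. These assumptions follow from theirs, read as their proof uses them, and two of their seven conditions are unnecessary.

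**Keywords:** generalized linear models; subsampling with replacement; nonnatural links; unbounded covariates; characteristic functions

## 1. Introduction

When a dataset of size $N$ is too costly to process, one can fit a model to $n\ll N$ records drawn with replacement and weighted by their inverse sampling probabilities. Given the data, the draws are independent. Inference about the true parameter must also account for the randomness of the data, and the draws are then dependent.

Both viewpoints have been studied. Refs. [1,2] prove conditional limit theorems around the full-data estimator. Ref. [3] obtains an unconditional theorem for canonical links, using a multivariate extension of the martingale central limit theorem in [4]. Ref. [5] treats concave criteria under fourth-moment conditions, and reaches the unconditional limit after limit theorems for the full-data estimator and for the subsampling error. Ref. [6] treats convex losses in reproducing kernel Hilbert spaces, finding the limit of the conditional characteristic function by martingale methods. The results of [3,5,6] do not require $n/N\to0$.

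With a nonnatural link, the log-likelihood need not be concave. Ref. [7] considers this case with unbounded covariates. Its main result, Theorem 5, is unconditional asymptotic normality when $n/N\to0$. Its argument splits the score into a martingale and a full-data sum, approximates each by a normal law, and convolves the two laws. We instead expand the conditional characteristic function of the whole score at the true parameter. The full-data sum is the linear term of this expansion, and its second moment is $O(n/N)$. The proof therefore needs no martingales, no convolution, no full-data estimator and no previously established central limit theorem.

This paper makes three contributions: (1) a short, self-contained proof of Theorem 5 of [7], with its hypotheses read as explained in Section 3.3; (2) the removal of its conditions (C.2) and (C.6), and a weakening of its smoothness conditions; (3) a weaker form of its variance condition (C.7), which is necessary and sufficient under the remaining assumptions.

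The individual tools are classical. The negligibility of full-data variation at a vanishing sampling fraction is familiar in survey sampling; see [8]. The estimates in Theorem 2 come from the textbook proof of the central limit theorem [9]. The contraction argument follows [10,11].

Section 2 fixes the notation. Section 3 states the results and compares their conditions with those of [7]. Section 4 concludes, and Appendix A contains the proofs.

## 2. Preliminaries

Limits are taken as $N\to\infty$, with $n=n(N)\le N$ nonrandom and the dimension $p$ fixed. We use the Euclidean norm for vectors, the operator norm for matrices, and the positive semidefinite order.

### 2.1. Subsampling with Replacement

Let $Z_1,\dots,Z_N$ be i.i.d. The sampling probabilities $\pi_1,\dots,\pi_N$ are positive, sum to one, and may depend on the data, including the responses. Let $\mathcal F_N$ be generated by the data and these probabilities. Given $\mathcal F_N$, draw $I_1,\dots,I_n$ independently with $\Pr(I_k=j\mid\mathcal F_N)=\pi_j$. Put $w_j=1/(N\pi_j)$ and

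$$
P_n^*f=\frac1n\sum_{k=1}^n w_{I_k}f(Z_{I_k}),\qquad P_Nf=\frac1N\sum_{j=1}^Nf(Z_j),\qquad Pf=\mathrm E\,P_Nf. \tag{1}
$$

### 2.2. Generalized Linear Models

Write $Z=(X,Y)\in\mathbb R^p\times\mathbb R$. For a mean function $\mu$ and a link $\psi$, suppose that

$$
\mathrm E(Y\mid X)=\mu(\psi(\beta_0^TX)), \tag{2}
$$

where $\beta_0$ is an interior point of the parameter space. This includes GLMs and quasi-GLMs. The score and the subsampled score are

$$
\phi_\beta(Z)=[Y-\mu(\psi(\beta^TX))]\,\dot\psi(\beta^TX)X,\qquad s_n(\beta)=\sum_{k=1}^n\frac{\phi_\beta(Z_{I_k})}{\pi_{I_k}}=nN\,P_n^*\phi_\beta. \tag{3}
$$

A *consistent root* is a sequence $\hat\beta_n\to\beta_0$ in probability with $\Pr(s_n(\hat\beta_n)=0)\to1$.

As in [7], let $T=s_n(\beta_0)$ and $\Phi=\mathrm E\nabla s_n(\beta_0)$. We abbreviate $g=\phi_{\beta_0}$ and $\dot g=\nabla\phi_\beta|_{\beta=\beta_0}$, and define

$$
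\begin{gathered}
J=-P\dot g,\qquad K=P(gg^T),\qquad \Lambda_N=\frac1N\sum_{j=1}^Nw_j\,g(Z_j)g(Z_j)^T,\\
G_n=\sqrt n\,P_n^*g,\qquad V_N=\operatorname{Var}(G_n)=\frac{\operatorname{Var}(T)}{nN^2}.
\end{gathered} \tag{4}
$$

When $K$ is finite, Equation (2) gives $\mathrm Eg(Z_j)=0$.

## 3. Main Results

### 3.1. The Subsampled Estimating Equation

We use the following conditions.

**(H.1)** $J$ and $K$ are finite and nonsingular.

**(H.2)** On a closed ball $B$ of positive radius centered at $\beta_0$, the map $\beta\mapsto\phi_\beta(Z)$ is continuously differentiable, and $\mathrm E\sup_{\beta\in B}\|\nabla\phi_\beta(Z)\|<\infty$.

**(H.3)** $n\to\infty$, $n/N\to0$, and $\kappa^{-1}\le N\pi_j\le\kappa$ for all $j$, where $\kappa$ is a constant.

**Theorem 1.** *Under (H.1)–(H.3), a consistent root exists, and every consistent root satisfies*

$$
\sqrt n\,J(\hat\beta_n-\beta_0)=G_n+o_P(1). \tag{5}
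$$

In particular, if the estimating equation has at most one solution, that solution is a consistent root.

### 3.2. Conditional Properties of the Subsampled Score

The next inequality replaces the martingale argument.

**Theorem 2.** *Assume (H.3) and that $K$ is finite. Let $t\in\mathbb R^p$ be $\mathcal F_N$-measurable, and put $\lambda=t^T\Lambda_Nt$. Then*

$$
\Big|\mathrm E\big(e^{\mathrm it^TG_n}\mid\mathcal F_N\big)-e^{-\lambda/2}\Big|
\le\sqrt n\,|t^TP_Ng|+\kappa P_N\Big[(t^Tg)^2\min\Big(1,\frac{\kappa|t^Tg|}{\sqrt n}\Big)\Big]+\frac{\lambda^2}{8n}. \tag{6}
$$

*If $t=t_N=O_P(1)$, the left side tends to zero in $L^1$.*

### 3.3. Unconditional Asymptotic Normality of Subsampled GLMs

The main theorem needs one further condition.

**(H.4)** $\Lambda_N-\mathrm E\Lambda_N\to0$ in probability.

For uniform sampling, (H.4) is the law of large numbers.

**Theorem 3.** *Under (H.1)–(H.4), every consistent root satisfies*

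$$
\operatorname{Var}(T)^{-1/2}\,\Phi\,(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,\mathbf I_p). \tag{7}
$$

Theorem 5 of [7] asserts (7), with $\operatorname{Var}(T)$ implicitly finite and nonsingular, under seven conditions. In our notation they are:

- (C.1) $\Phi$ is finite and nonsingular.
- (C.2) The entries of $M_n=nN\,P_n^*[\dot\mu(\psi(\beta_0^TX))\dot\psi(\beta_0^TX)^2XX^T]$ have second moments tending to zero.
- (C.3) $\psi$ is of class $C^3$.
- (C.4) The second derivative $\ddot\phi_\beta$ has finite norm at the sampled points.
- (C.5) $\min_jN\pi_j$ and $\max_jN\pi_j$ are of order one, and $n/N\to0$ with $n$ growing.
- (C.6) The fourth moments of the standardized martingale increments have a sum tending to zero.
- (C.7) $\operatorname{Var}(T)^{-1/2}\{\operatorname{Var}(T\mid\mathcal F_N)-\mathrm E\operatorname{Var}(T\mid\mathcal F_N)\}\operatorname{Var}(T)^{-1/2}\to0$ in $L^2$.

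Three points in that statement need interpretation.

First, (C.2) as printed contradicts (C.1), because $\mathrm EM_n=-\Phi=nNJ$ diverges. The corresponding condition in [3] carries a normalization. We do not use (C.2), so our result covers any correction of it.

Second, Lemma A4 of [7] uses (C.4) and (C.5) to bound $\sum_k\|\ddot\phi_\beta(Z_{I_k})\|/\pi_{I_k}$ by $O(nN)$ near $\beta_0$. They thus serve as uniform bounds. We read (C.5) as (H.3), which includes the case of equal probabilities. For (C.4) we require only $\mathrm E\sup_{\beta\in B}\|\ddot\phi_\beta(Z)\|<\infty$. Example A1 shows that pointwise finiteness would not suffice.

Third, the estimating equation can have several solutions, and (7) can hold only for a consistent choice. Lemma A4 of [7] presupposes consistency together with a rate. We assume no rate, and Theorem 1 supplies a consistent choice.

**Proposition 1.** *With these readings, (C.1), (C.3)–(C.5) and (C.7) imply (H.1)–(H.4). Hence Theorem 3 contains Theorem 5 of [7].*

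The same calculation gives a converse and a conditional limit.

**Corollary 1.** *Assume (H.1)–(H.3), and let $\hat\beta_n$ be a consistent root.*

*(i) If (7) holds, then so does (H.4).*

*(ii) The equation $P_N\phi_\beta=0$ has a consistent root $\hat\beta_N$. Given $\mathcal F_N$, the characteristic function of $\sqrt n\,\Lambda_N^{-1/2}J(\hat\beta_n-\hat\beta_N)$ converges at each point, in probability, to that of $N(0,\mathbf I_p)$.*

Ref. [7] also mentions deterministic covariates. Remark A1 gives conditions under which our proofs cover that setting unchanged.

## 4. Conclusions and Future Work

Under (H.1)–(H.3), the subsampled score at the true parameter is conditionally close to $N(0,\Lambda_N)$. The unconditional limit (7) therefore holds exactly when $\Lambda_N$ concentrates at its mean. Neither concavity nor bounded covariates nor fourth moments are needed.

Like Theorem 5 of [7], our results concern $n/N\to0$. Since (6) is a finite-sample inequality, it may also be useful for convergence rates and for growing dimension.

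## Appendix A. Technical Details

**Lemma A1.** *Assume (H.3) and that $K$ is finite. For real integrable $f$,*

$$
\mathrm EP_n^*f=Pf,\qquad \operatorname{Var}(P_n^*f)\le\frac{\kappa+1}{n}Pf^2. \tag{A1}
$$

*Moreover,*

$$
V_N=\mathrm E\Lambda_N+\frac{n-1}{N}K,\qquad \kappa^{-1}K\le V_N\le(\kappa+1)K. \tag{A2}
$$

**Proof.** Given $\mathcal F_N$, the terms of $P_n^*f$ are i.i.d., with mean $P_Nf$ and second moment $N^{-1}\sum_jw_jf(Z_j)^2\le\kappa P_Nf^2$. Since $\operatorname{Var}(P_Nf)\le Pf^2/N$, this gives (A1). Likewise,

$$
\mathrm E(G_nG_n^T\mid\mathcal F_N)=\Lambda_N+(n-1)(P_Ng)(P_Ng)^T.
$$

Take expectations, using $\mathrm EG_n=0$, $\mathrm E[(P_Ng)(P_Ng)^T]=K/N$ and $\kappa^{-1}K\le\mathrm E\Lambda_N\le\kappa K$. □

Let $\omega_\delta=\sup_{\|\beta-\beta_0\|\le\delta}\|\nabla\phi_\beta-\dot g\|$. By dominated convergence, for every nonrandom $\delta=\delta_N\to0$,

$$
P\Big[\|g\|^2\min\Big(1,\frac{\|g\|}{\sqrt n}\Big)\Big]\to0,\qquad
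\rho_n:=P\min\Big(\|\dot g\|,\frac{\|\dot g\|^2}{n}\Big)\to0,\qquad
P\omega_\delta\to0. \tag{A3}
$$

The first limit uses the finiteness of $K$, and the other two use (H.2).

**Proof of Theorem 1.** Let $f$ be an entry of $\dot g$. Split it into $f1_{\{|f|\le n\}}$ and $f1_{\{|f|>n\}}$. By (A1),

$$
\mathrm E|P_n^*f-Pf|\le\sqrt{(\kappa+1)\rho_n}+2\rho_n\to0.
$$

Also $\mathrm EP_n^*\omega_\delta=P\omega_\delta$. Hence, for every nonrandom $\delta\to0$,

$$
\sup_{\|\beta-\beta_0\|\le\delta}\|P_n^*\nabla\phi_\beta+J\|\le\|P_n^*\dot g+J\|+P_n^*\omega_\delta=o_P(1). \tag{A4}
$$

By (A2), $G_n=O_P(1)$. Take $\delta=n^{-1/4}$ and consider the map $\beta\mapsto\beta+J^{-1}P_n^*\phi_\beta$ on the ball $\|\beta-\beta_0\|\le\delta$. With probability tending to one, its derivative has norm at most $1/2$ by (A4), and it moves $\beta_0$ by $\|J^{-1}G_n\|/\sqrt n\le\delta/2$. It is then a contraction of the ball into itself. Its fixed point, which is measurable as a limit of iterates, is a consistent root.

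Now let $\hat\beta_n$ be any consistent root, and choose $\delta\to0$ so slowly that $\Pr(\|\hat\beta_n-\beta_0\|>\delta)\to0$. Integrate the derivative along the segment from $\beta_0$ to $\hat\beta_n$. By (A4), with probability tending to one,

$$
0=G_n-(J+o_P(1))\sqrt n\,(\hat\beta_n-\beta_0).
$$

Since $J$ is nonsingular and $G_n=O_P(1)$, Equation (5) follows. □

**Proof of Theorem 2.** Put $x_j=w_jt^Tg(Z_j)/\sqrt n$. The conditional expectation in (6) equals $\chi^n$, where $\chi=\sum_j\pi_je^{\mathrm ix_j}$. We have

$$
n\sum_j\pi_jx_j=\sqrt n\,t^TP_Ng,\qquad n\sum_j\pi_jx_j^2=\lambda.
$$

Taylor's formula gives $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le x^2\min(1,|x|)$ for real $x$, and $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$. Since $\chi$ and $e^{-\lambda/(2n)}$ lie in the closed unit disk,

$$
|\chi^n-e^{-\lambda/2}|\le n|\chi-e^{-\lambda/(2n)}|
\le\sqrt n\,|t^TP_Ng|+n\sum_j\pi_jx_j^2\min(1,|x_j|)+\frac{\lambda^2}{8n}.
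$$

This gives (6), because $n\pi_jx_j^2=w_j(t^Tg(Z_j))^2/N$ and $w_j\le\kappa$.

Suppose $t=O_P(1)$. The first term on the right of (6) is $o_P(1)$ because $n\mathrm E\|P_Ng\|^2=(n/N)\operatorname{tr}K\to0$. The second is at most

$$
\kappa\|t\|^2\max(1,\kappa\|t\|)\,P_N\big[\|g\|^2\min(1,\|g\|/\sqrt n)\big],
$$

which is $o_P(1)$ by (A3). The third is $o_P(1)$ because $\mathrm E\operatorname{tr}\Lambda_N\le\kappa\operatorname{tr}K$. The left side of (6) is at most $2$, so it tends to zero in $L^1$. □

**Proof of Theorem 3.** Let $W_N$ denote the left side of (7). We have $\Phi=-nNJ$ and $\operatorname{Var}(T)=nN^2V_N$, and $V_N^{-1}$ is bounded by (A2). Theorem 1 therefore gives $W_N=-V_N^{-1/2}G_n+o_P(1)$. For fixed $u\in\mathbb R^p$, apply Theorem 2 with $t=-V_N^{-1/2}u$ and take expectations:

$$
\mathrm Ee^{\mathrm iu^TW_N}=\mathrm E\exp\Big(-\tfrac12u^TV_N^{-1/2}\Lambda_NV_N^{-1/2}u\Big)+o(1). \tag{A5}
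$$

By (H.4) and (A2), $\Lambda_N-V_N\to0$ in probability. The right side of (A5) thus tends to $e^{-\|u\|^2/2}$ by bounded convergence, and Lévy's continuity theorem gives (7). □

This completes the proof of the main theorem. The rest of the appendix compares hypotheses and proves the supplementary statements.

**Proof of Proposition 1.** Condition (C.5) is (H.3). Conditioning $\nabla s_n(\beta_0)$ and $T$ on $\mathcal F_N$ shows that $\sum_j\dot g(Z_j)$ is integrable and $\sum_jg(Z_j)$ is square integrable. By independence and Fubini's theorem, the same holds for each summand. So $J$ and $K$ are finite. They are nonsingular because $\Phi=-nNJ$ and $V_N\le(\kappa+1)K$. This is (H.1).

If $B$ has radius $r$, then $\sup_B\|\nabla\phi_\beta\|\le\|\dot g\|+r\sup_B\|\ddot\phi_\beta\|$, which gives (H.2). Finally,

$$
\operatorname{Var}(T\mid\mathcal F_N)=nN^2\{\Lambda_N-(P_Ng)(P_Ng)^T\}.
$$

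Since $V_N$ is bounded and $\mathrm E\|P_Ng\|^2\to0$, condition (C.7) implies (H.4). □

**Proof of Corollary 1.** (i) Equation (A5) was derived without (H.4). For a unit vector $v$, put $A_N=v^TV_N^{-1/2}\Lambda_NV_N^{-1/2}v$. Taking $u=\sqrt{2s}\,v$ in (A5), we see that (7) implies $\mathrm Ee^{-sA_N}\to e^{-s}$ for $s=1,2$. Hence $\mathrm E(e^{-A_N}-e^{-1})^2\to0$, and $A_N\to1$ in probability. Polarization gives $V_N^{-1/2}\Lambda_NV_N^{-1/2}\to\mathbf I_p$ in probability, and (A2) yields (H.4).

(ii) The proof of Theorem 1 applies with $(P_N,N)$ in place of $(P_n^*,n)$, since (A1) holds for that pair and $\sqrt N\,P_Ng=O_P(1)$. Thus $\hat\beta_N$ exists and $\hat\beta_N-\beta_0=O_P(N^{-1/2})=o_P(n^{-1/2})$.

Next, $\Lambda_N\ge\kappa^{-1}P_N(gg^T)$, and this lower bound converges in probability to $\kappa^{-1}K$. So $\Lambda_N$ is invertible with probability tending to one, and $\Lambda_N^{-1/2}=O_P(1)$, with any convention on the exceptional event. By (5), the statistic equals $\Lambda_N^{-1/2}G_n+r_N$ with $r_N=o_P(1)$. The remainder changes the conditional characteristic function at $u$ by at most $\mathrm E[\min(2,|u^Tr_N|)\mid\mathcal F_N]=o_P(1)$. Now apply Theorem 2 with $t=\Lambda_N^{-1/2}u$. □

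**Remark A1.** Suppose the $Z_j$ are independent and satisfy (2), but are not identically distributed, as with deterministic covariates. Define $P$ by (1), so that $J$ and $K$ depend on $N$. In (H.1), and in place of finiteness in Theorem 2, require $J$, $K$ and their inverses to be bounded in $N$. Replace the envelope condition in (H.2) by (A3), and assume (A3) in Theorem 2 as well. Theorems 1–3 then hold with the same proofs, since identical distribution was used only to obtain these properties.

For example, (A3) holds if $\ddot\phi_\beta$ is uniformly bounded on $B$ and $P(\|g\|^4+\|\dot g\|^2)=o(n)$. Its three terms are then at most $(\operatorname{tr}K\cdot P\|g\|^4/n)^{1/2}$, $P\|\dot g\|^2/n$ and $O(\delta)$.

**Example A1.** Pointwise finiteness of $\ddot\phi_\beta$ cannot replace domination. Consider logistic regression with $\beta_0=(1,0)^T$ and $X=(R,\varepsilon R^2)^T$, where $\Pr(R>r)=1/r$ for $r\ge1$ and $\varepsilon$ is an independent symmetric sign. Sample uniformly with $N=n^3$.

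Since $\dot\mu(R)\le e^{-R}$, both $g$ and $\dot g$ have moments of all orders, and $J=K$ is diagonal and positive definite. Conditions (C.1), (C.3) and (C.5) hold. The quantities in (C.6) and (C.7) are $O(1/n)$ and $O(N^{-1/2})$, respectively, and $\ddot\phi_\beta$ is finite everywhere.

Suppose a root satisfied (7). Then, with probability tending to one, $|\hat\beta_{n,1}|\le2$ and $|\hat\beta_{n,2}|\ge n^{-3/5}$. Also with probability tending to one, no index is drawn twice, and given distinct indices the subsample is i.i.d. For each sign $s$,

$$
\Pr(R>n^{9/10},\ \varepsilon=s,\ Y=1)\ge n^{-9/10}/4,
$$

so with probability tending to one the subsample contains such a point for both signs. At the point whose sign is opposite to that of $\hat\beta_{n,2}$, for large $n$,

$$
\hat\beta_n^TX\le R(2-n^{-3/5}R)\le-n^{6/5}/2.
$$

This point contributes at most $-n^{6/5}/2$ to the log-likelihood, and all other contributions are nonpositive. The log-likelihood at $\hat\beta_n$ is therefore below its value $-n\log2$ at $\beta=0$. This is impossible, because a stationary point of a concave function is a maximizer.
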